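# The critical constant of the discrepancy principle for Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discrepancy principle of Mika and Szkutnik fits pre-conditioned Poisson data until the squared residual falls to $\tau$ times an estimated squared noise level. It is known to be consistent in probability, while its $L^2$ risk may diverge. It is shown that the critical value of $\tau$ is 2. For $\tau>2$, the risk tends to zero without an emergency stop, for every injective operator, every signal with finite noise level and every order-optimal discrepancy method. For $\tau<2$, there are mildly and severely ill-posed problems in which every estimator that meets the tolerance has infinite risk. For the $p$-th moment of the error, the critical value is $\lceil p\rceil$. If the exact noise level replaces its estimate, no constant works for all problems. Risk rates are obtained under source conditions, either for bounded intensities or with logarithmically growing $\tau$. Without boundedness, there are operators for which no estimator has a better exponent. The critical constant is also found for less smoothed residuals. The proofs rest on a self-normalized inequality for Poisson sums in Hilbert spaces.

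**MSC2020 subject classifications:** Primary 62G05, 65J20; secondary 60E15, 60G55.

**Keywords and phrases:** Poisson inverse problems, Morozov discrepancy principle, $L^2$ risk, emergency stop, self-normalized sums.

## 1. Introduction

Suppose that a Poisson process $\Pi_{ng}$, with points $Y_1,\dots,Y_{N_n}$, is observed on a space $\mathcal Y$. Its intensity with respect to a measure $\mu_Y$ is $ng$, where $n$ is known and $g$ is unknown, integrable and non-zero. We want to recover $f$ from the relation

$$g(y)=(\mathcal Kf)(y)=\int K(x,y)f(x)\,d\mu_X(x).$$

Throughout, the measures are $\sigma$-finite, $H:=L^2(\mu_X)$ is separable, and $\mathcal K:H\to L^2(\mu_Y)$ is bounded and injective. Emission tomography, photon-limited imaging and stereology lead to problems of this form.

With deterministic noise, the amount of regularization is usually chosen by Morozov's discrepancy principle. The data are fitted up to a multiple of the noise level, and any multiple larger than one gives order-optimal error bounds [5]. Mika and Szkutnik [12] constructed a version for Poisson data that needs no discretization and estimates the noise level from the sample. For Hilbert–Schmidt operators and spectral filters of qualification larger than 2, they proved consistency in probability. Under a source condition of order $\nu$, they bounded the squared error by $\mathcal O_P(n^{-\nu/(\nu+2)})$.

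Two negative observations accompany that theorem. First, the $L^2$ risk diverges in an exponentially ill-posed example adapted from Harrach, Jahn and Potthast [7]. In [12], this is attributed to occasional underestimation of the noise level. The known remedy is an *emergency stop*, that is, a deterministic lower bound on the regularization parameter. Second, the rate is slower than that of a priori regularization for bounded $g$. Less smoothed residuals and non-Hilbert–Schmidt operators were left for further research.

Related risk bounds also rely on safeguards or on special noise. Those of [3] and [4] use an emergency stop, and those of [2] and [17] concern discretized Gaussian white noise. The modified principles of Jahn [9, 10] allow much more general noise, with rates that hold in probability.

In this article, we show that the rule of [12] needs no safeguard. The behaviour of its risk over all operators is decided by the constant $\tau$ that multiplies the estimated squared noise level, and the critical value is 2. Above it, the risk converges whenever the noise level is finite, however fast the singular values decay. Below it, polynomial decay does not prevent infinite risk. Moreover, estimation of the noise level is what makes the positive result possible, since with the exact level it fails for every $\tau$. We also show that the exponent $\nu/(\nu+2)$ cannot be improved under the assumptions for which it was obtained in [12].

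Critical constants are known for penalized model selection [1] and for thresholding of Poisson intensities [16]. The mechanism here is different, and it produces integers: the critical constant counts nearly coincident observations.

## 2. The discrepancy principle and order-optimal methods

Put $A:=\mathcal K^*\mathcal K$, $\phi(y):=K(\cdot,y)$ and $w(y):=\|\phi(y)\|^2$. The following condition is taken from [12].

**Assumption 1:** $\gamma^2:=\int wg\,d\mu_Y<\infty$.

The right-hand side of the pre-conditioned equation $Af=q$ and the squared noise level $\delta_n^2:=\mathbb E\|\hat q_n-q\|^2=\gamma^2/n$ have the unbiased estimators

$$\hat q_n:=\frac1n\sum_j\phi(Y_j),\qquad \hat\delta_n^2:=\frac1{n^2}\sum_jw(Y_j).$$

The discrepancy principle (DP) of [12] selects the most strongly regularized solution that satisfies

$$\|A\hat f_n-\hat q_n\|^2\le\tau\hat\delta_n^2.\tag{1}$$

Our negative results apply to every estimator that satisfies (1). The positive ones apply to the following class.

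DEFINITION 1. *Let $T$ be a bounded, injective, positive self-adjoint operator on $H$, and let $\mu>0$. A measurable map $(y,\eta)\mapsto\mathcal R(y,\eta)\in H$, defined for $y\in H$ and $\eta>0$, is a discrepancy method of order $\mu$ for $T$ if $\|T\mathcal R(y,\eta)-y\|\le\eta$ and, for every $\kappa\in(0,1)$, there is a constant $C_\kappa$ such that*

$$\|\mathcal R(y,\eta)-h\|\le C_\kappa\|z\|^{\frac1{\mu+1}}\eta^{\frac\mu{\mu+1}}\quad\text{whenever } h=T^\mu z,\ \ \|Th-y\|\le\kappa\eta.\tag{2}$$

*We set $\mathcal R(0,0):=0$.*

This is the classical order optimality under deterministic noise. The following methods have it when stopped by the DP:

- truncated SVD and Landweber iteration, for all $\mu$, and $m$-times iterated Tikhonov regularization with $T=A$, for $\mu\le m-1$ [5, Ch. 4–6];
- the minimal residual variant of conjugate gradients, for all $\mu$ ([13], [6, Ch. 3]).

For truncated SVD, one may take $C_\kappa=2+1/(1-\kappa)$ for all $T$ and $\mu$. Indeed, the selected cut-off level is at least $((1-\kappa)\eta/\|z\|)^{1/(\mu+1)}$, and the interpolation inequality bounds the discarded part of $h$ by $\|z\|^{1/(\mu+1)}(2\eta)^{\mu/(\mu+1)}$.

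Until Section 4 we take $T=A$, and the DP estimator is

$$\hat f_n:=\mathcal R(\hat q_n,\sqrt\tau\,\hat\delta_n).\tag{3}$$

Smoothness is measured by the source sets $\mathcal F_{\nu,\rho}:=\{A^{\nu/2}z:\|z\|\le\rho\}$.

## 3. Risk of the estimators chosen by the discrepancy principle

### 3.1. Counterexamples

In the next theorem, a *problem* consists of an injective Hilbert–Schmidt operator with a non-negative kernel and the signal $f\equiv1$ on $[0,1]$, such that Assumption 1 holds and $f$ is a singular function. The signal therefore satisfies source conditions of all orders.

THEOREM 1.

1. *Let $p\ge1$ and $\tau<\lceil p\rceil$. There is a problem with bounded kernel, $g\equiv1$ and constant $w$, in which every estimator satisfying (1) has $\mathbb E\|\hat f_n-f\|^p=\infty$ for all $n$. If $p$ is an integer, the singular values may be chosen to satisfy $\sigma_i\asymp i^{-b}$ with any $b>1/2$, or $\sigma_i\asymp e^{-ci}$ with any $c>0$.*
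2. *There is a problem in which, for all $\tau$ and $n$, every estimator satisfying (1) with $\delta_n$ in place of $\hat\delta_n$ has $\mathbb E\|\hat f_n-f\|=\infty$. For each $\tau<2$, there is also a problem in which the $L^2$ risk is infinite with $\max\{\hat\delta_n,\delta_n\}$ in place of $\hat\delta_n$.*
3. *For every positive sequence $e_n\to0$, there is a problem in which, for every fixed $\tau$, all estimators satisfying (1) have $\limsup_n e_n^{-1}\mathbb E\|\hat f_n-f\|^2=\infty$.*

The reason for the first statement is simple. If the sample consists of $k$ identical points, then $\|\hat q_n\|^2=k\hat\delta_n^2$. For $k>\tau$, the rule must fit this cluster, even if it lies almost entirely at very high frequencies.

The effect occurs in ordinary models. Suppose that each point of $[0,1]$ is reported with a random number of decimal digits, equal to $j\ge1$ with probability $\pi_j\propto10^{-(2b-1)j}$, where $b>1/2$. Then $\mathcal Y$ consists of the decimal intervals $J$, with $K(x,J)=I(x\in J)$ and $\mu_Y\{J\}=\pi_j$ at level $j$. On the martingale differences of level $j$, the operator $A$ is multiplication by a number of order $\pi_j10^{-j}$. Hence $\sigma_i\asymp i^{-b}$.

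For $f\equiv1$ and fixed $n$, the probability that the sample consists of two identical intervals of level $j$ is proportional to $\pi_j^210^{-j}$. On this event, nine tenths of $\|\hat q_n\|^2$ lie at level $j$. If $\tau<1.8$, then (1) forces a squared error of at least a constant times $10^j/\pi_j^2$. Every level thus contributes at least a fixed amount, and the risk is infinite. The values of $\tau$ selected by simulation in [12], for another operator, were between 1.0 and 1.4.

### 3.2. Convergence of the risk

The inequality $\|Af-\hat q_n\|^2\le\tau\hat\delta_n^2$ fails with a probability that does not tend to zero, so the deterministic theory cannot be applied to $f$ itself. Our main result says that the inequality holds almost surely after a small change of $f$.

THEOREM 2. *Let Assumption 1 hold, let $k\ge1$ be an integer and let $\tau>k$. There are random elements $f_n$ of $H$ such that*

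$$\|Af_n-\hat q_n\|^2\le\tau\hat\delta_n^2\quad\text{almost surely},$$

*and $\mathbb E\|f_n-f\|^k$ is finite for every $n$ and tends to zero. If $g$ is bounded, then $\mathbb E\|f_n-f\|^k=\mathcal O(n^{-k/2})$.*

Only two moments of $\|\phi\|$ are assumed, whatever the value of $k$. No condition is imposed on the spectrum or on the singular functions.

To state uniform rates, fix an integrable $g_0\ge0$ with $0<\int wg_0\,d\mu_Y<\infty$, and define

$$\mathcal F_{\nu,\rho}(g_0):=\{f\in\mathcal F_{\nu,\rho}:g_0/2\le\mathcal Kf\le2g_0\}.$$

THEOREM 3. *Let Assumption 1 hold, and let $\hat f_n$ be given by (3), with a discrepancy method of order $\nu/2$ for some $\nu>0$.*

1. *If $p\ge1$ and $\tau>\lceil p\rceil$, then $\mathbb E\|\hat f_n-f\|^p$ is finite for every $n$ and tends to zero. No source condition is needed.*
2. *If $\tau>2$, $f\in\mathcal F_{\nu,\rho}$ and $g$ is bounded, then $\mathbb E\|\hat f_n-f\|^2=\mathcal O(n^{-\nu/(\nu+2)})$.*
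3. *If $\tau=c_0\log n$ with a sufficiently large absolute constant $c_0$, then, without any boundedness condition,*
$$\sup_{f\in\mathcal F_{\nu,\rho}(g_0)}\mathbb E\|\hat f_n-f\|^2=\mathcal O\big((\log n/n)^{\nu/(\nu+2)}\big).$$

In particular, the risk in the counterexample of [12, Sec. 4.1], where $\tau=1$, tends to zero once $\tau>2$. By Theorem 1(3), boundedness cannot simply be dropped from the second statement.

Ordinary Tikhonov regularization is not among the methods listed in Section 2. It is also excluded in [12], whose simulations suggested that the exclusion might be necessary. For consistency, it is not.

COROLLARY 1. *Let $\hat f_n=(A+\alpha_n)^{-1}\hat q_n$, where $\alpha_n$ gives equality in (1), and let $\hat f_n=0$ if $\|\hat q_n\|^2\le\tau\hat\delta_n^2$. Under Assumption 1, $\mathbb E\|\hat f_n-f\|^p\to0$ whenever $p\ge1$ and $\tau>\lceil p\rceil$.*

### 3.3. Optimality of the exponent

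For $\sigma_i\asymp i^{-b}$, the DP rate is compared in [12] with the a priori rate $n^{-2b\nu/(2b\nu+2b+1)}$. The latter is proved for bounded $g$, whereas the former needs only Assumption 1. Under Assumption 1 alone, the decay of the singular values may be of no help.

THEOREM 4. *For every $b>1/2$, there is an injective operator with a non-negative kernel and $\sigma_i\asymp i^{-b}$, such that $g_0:=\mathcal K1$ is integrable, satisfies Assumption 1, and has the following property. For all $\nu>0$ and $\rho\ge2$, there is $c>0$ such that, for large $n$,*

$$\inf_{\tilde f_n}\ \sup_{f\in\mathcal F_{\nu,\rho}(g_0),\,f\ge0}\mathbb E\|\tilde f_n-f\|^2\ge c\,(n\log^2n)^{-\nu/(\nu+2)},$$

*where the infimum is over all estimators.*

For this operator, the rule of [12] with truncated SVD and $\tau=c_0\log n$ is therefore minimax for all $\nu$ simultaneously, up to logarithmic factors.

## 4. Other degrees of residual smoothing

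For bounded $g$, faster rates can be obtained by changing the norm of the residual. This idea is not new. Smoothed residuals were studied in [3, 17], and a rescaling that keeps the noise barely square-summable was used in [9] to obtain nearly optimal rates in probability. Weighted discrepancies for Poisson data are the subject of [18], which we were unable to consult. Our concern is the risk without an emergency stop, and the constant that it requires.

Let $\mathcal K$ be compact, with singular system $(\sigma_i,v_i,u_i)$. Take $s>0$ such that $\Sigma_s:=\sum_i\sigma_i^{2s}<\infty$, and put

$$T:=A^{(1+s)/2},\qquad\phi_s(y):=\sum_i\sigma_i^su_i(y)v_i,$$

$$\hat q_{n,s}:=\frac1n\sum_j\phi_s(Y_j),\qquad\hat\delta_{n,s}^2:=\frac1n+\frac1{n^2}\sum_j\|\phi_s(Y_j)\|^2.$$

For bounded $g$, we have $\mathbb E\hat q_{n,s}=Tf$. The case $s=1$ is that of Section 2, apart from the added term $1/n$, which makes the bound below non-asymptotic. Define $\hat f_{n,s}:=\mathcal R(\hat q_{n,s},\sqrt\tau\,\hat\delta_{n,s})$, with a discrepancy method of order $\nu/(1+s)$ for $T$.

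THEOREM 5. *Let $g\le M$ and $f\in\mathcal F_{\nu,\rho}$. If $k\ge1+1/s$ is an integer and $\tau>k$, then, for all $n$,*

$$\mathbb E\|\hat f_{n,s}-f\|^2\le C\left[\rho^{\frac{2+2s}{\nu+1+s}}\Big(\frac{1+M\Sigma_s}{n}\Big)^{\frac{\nu}{\nu+1+s}}+\frac{1+M^{k+1}\Sigma_s}{n}\right],$$

*where $C$ depends only on $k$, $\tau$ and the constants in (2).*

*Conversely, if $s<1$ and $\tau<1+\lceil1/s\rceil$, there is a problem with bounded kernel, $g\equiv1$ and $\Sigma_s<\infty$, in which $\hat f_{n,s}$ has infinite $L^2$ risk for all $n$ and all discrepancy methods.*

Less smoothing thus gives a better rate, but requires a larger constant. Letting $s$ approach its smallest admissible value gives the a priori rate of [12], up to a logarithm.

COROLLARY 2. *Let $\sigma_i=\mathcal O(i^{-b})$ with a known $b>0$. Use truncated SVD with $s=1/(2b)+1/\log n$ and a fixed $\tau>1+\lceil2b\rceil$. Then, for all $\nu,\rho,M>0$,*

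$$\sup_{f\in\mathcal F_{\nu,\rho},\ 0\le\mathcal Kf\le M}\mathbb E\|\hat f_{n,s}-f\|^2=\mathcal O\Big((\log n/n)^{\frac{2b\nu}{2b\nu+2b+1}}\Big).$$

This estimator does not depend on $\nu$, $\rho$ or $M$. Non-Hilbert–Schmidt operators, with $b\le1/2$, are included.

## 5. Summary and conclusions

For $\tau>2$, Poisson data with their estimated noise level can be treated as deterministic data for a solution that is close to the true one in mean square. Order-optimal deterministic methods, linear or not, are then consistent in risk without an emergency stop. For $\tau<2$, no method that meets the tolerance has this property for all operators.

The critical constants are worst-case values, and a particular operator may allow smaller ones. The boundary case $\tau=\lceil p\rceil$ is not settled here. Neither are the logarithmic gap between Theorems 3(3) and 4 and the need for the logarithm in Corollary 2.

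## 6. Proofs

We write $P_\alpha$ for the spectral projection of $T$ on $(0,\alpha]$, with $P_\infty=Id$, and $\preceq$ for the order of quadratic forms. Constants $C$ and $c$ may change from line to line.

In the first two lemmas, $X_j$ are the points of a Poisson process on $H$ whose intensity measure $\Lambda$ is finite and satisfies $\int\|x\|^2d\Lambda<\infty$. We put

$$Z:=\sum_jX_j-\int x\,d\Lambda,\qquad W^2:=\sum_j\|X_j\|^2,\qquad\Gamma:=\int x\otimes x\,d\Lambda.$$

The next proof uses successive stopping times, a device that goes back to Hoffmann-Jørgensen [8]. We apply it to the off-diagonal part of $\|Z\|^2$.

LEMMA 1. *For every integer $k\ge1$ and all $\epsilon,u>0$,*

$$\mathrm P\big(\|Z\|^2>kW^2+\epsilon u^2,\ W\le u\big)\le C(k,\epsilon)\,u^{-2k-2}\,\|\Gamma\|^{k-1}\operatorname{Tr}\Gamma^2.$$

*Proof.* By scaling, we may take $u=1$. Give the points independent uniform arrival times in $[0,1]$. Let $Z_t$ and $W_t^2$ be the compensated sum and the sum of squared norms up to time $t$. Then

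$$U_t:=\|Z_t\|^2-W_t^2=2\int_0^t\langle Z_{t'-},dZ_{t'}\rangle$$

is a martingale with predictable variation $4\int_0^t\langle\Gamma Z_{t'},Z_{t'}\rangle\,dt'$. Since $Z_t$ has covariance $t\Gamma$, we get $\mathbb EU_1^2=2\operatorname{Tr}\Gamma^2$.

Stop $U$ at $\zeta:=1\wedge\inf\{t:\|Z_t\|^2>k+\epsilon\}$. The stopped martingale has predictable variation at most $4(k+\epsilon)\|\Gamma\|$. Put $\eta:=\epsilon/(2k^2)$ and $t_0:=0$. Let $t_i$ be the first time after $t_{i-1}$ at which the stopped martingale differs from its value at $t_{i-1}$ by at least $\eta$, with $t_i=\infty$ if there is none. Doob's inequality gives

$$\mathrm P(t_1<\infty)\le\frac{2\operatorname{Tr}\Gamma^2}{\eta^2},\qquad\mathrm P(t_i<\infty)\le\frac{4(k+\epsilon)\|\Gamma\|}{\eta^2}\,\mathrm P(t_{i-1}<\infty),$$

where the second bound follows by conditioning on the past at $t_{i-1}$. Thus $\mathrm P(t_k<\infty)$ satisfies the asserted bound.

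Suppose now that $t_k=\infty$. Let $t_1<\dots<t_m\le\zeta$, with $m\le k-1$, be the finite stopping times. Let $x_i\ge0$ be the norm of the jump of $Z$ at $t_i$, and let $W_*^2$ be the sum of the squared norms of all other jumps up to $\zeta$.

On each of the intervals $(t_{i-1},t_i)$ and $(t_m,\zeta]$, the increase of $\|Z_t\|^2$ is at most $\eta$ plus the sum of the squared jump norms in that interval. At $t_i$, the norm $\|Z_t\|$ increases by at most $x_i$. For $a,x,c\ge0$, one has $((\sqrt a+x)^2+c)^{1/2}\le\sqrt{a+c}+x$. Induction over the intervals therefore gives

$$\|Z_\zeta\|\le(W_*^2+k\eta)^{1/2}+x_1+\dots+x_m.$$

There are at most $k$ summands, so the Cauchy–Schwarz inequality yields

$$\|Z_\zeta\|^2\le k(W^2+k\eta)=kW^2+\epsilon/2.$$

If also $W\le1$, this is smaller than $k+\epsilon$. By right-continuity $\zeta=1$, and the event in the lemma does not occur. $\square$

LEMMA 2. *Let $k\ge1$ be an integer, $\tau>k$, $\theta\in[1/k,2]$ and $p:=k\theta$. Assume that $\Gamma\preceq BT^\theta$. For a random variable $V\ge W$, define on $\{V>0\}$*

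$$\Delta:=\min\{\|h\|:\|Th-Z\|^2\le\tau V^2\}.$$

*Then, for all $v>0$ and $a\in(0,\infty]$,*

$$\mathbb E\,\Delta^pI(v/2<V\le v)\le C(k,\tau)\,v^{p-2k-2}\,\Xi,\qquad\Xi:=B^k\operatorname{Tr}(P_a\Gamma)+a^{-p}(\operatorname{Tr}\Gamma)^{k+1}.$$

*Proof.* We work on $\Omega_v:=\{v/2<V\le v\}$, and $\alpha$ ranges over the integer powers of 2. For $m\ge0$, put $R_m:=2^m\sqrt\tau\,V$ and

$$\alpha_m:=\sup\{\alpha:\|P_\alpha Z\|\le R_m\}.$$

These numbers are positive because $T$ is injective. They are non-decreasing, and infinite for large $m$. The vector $h=T^{-1}(Id-P_{\alpha_0})Z$ satisfies the constraint. Splitting it at the levels $\alpha_m$ gives

$$\Delta\le\sum_{m\ge0}R_{m+1}/\alpha_m.\tag{4}$$

Apply Lemma 1 to the points $P_\alpha X_j$, with $u=2^mv$ and $\epsilon=(\tau-k)/4$. On $\Omega_v$ we have $W\le u$ and $R_m^2\ge kW^2+\epsilon u^2$, and projection can only decrease $W$. Hence, with $\Gamma_\alpha:=P_\alpha\Gamma P_\alpha$,

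$$\mathrm P(\|P_\alpha Z\|>R_m,\ \Omega_v)\le C(2^mv)^{-2k-2}\|\Gamma_\alpha\|^{k-1}\operatorname{Tr}\Gamma_\alpha^2.\tag{5}$$

The assumption gives $\|\Gamma_\alpha\|\le B\alpha^\theta$ and $\operatorname{Tr}\Gamma_\alpha^2\le B\operatorname{Tr}(P_\alpha T^\theta\Gamma)$. Summing a geometric series at each point of the spectrum, we also have

$$\sum_{\alpha\le a}\alpha^{-\theta}P_\alpha T^\theta\preceq(1-2^{-\theta})^{-1}P_a.$$

Use these facts for $\alpha\le a$, and the bound $\|\Gamma_\alpha\|^{k-1}\operatorname{Tr}\Gamma_\alpha^2\le(\operatorname{Tr}\Gamma)^{k+1}$ for $\alpha>a$. Since $p=k\theta$, this gives

$$\sum_\alpha\alpha^{-p}\|\Gamma_\alpha\|^{k-1}\operatorname{Tr}\Gamma_\alpha^2\le C\,\Xi.\tag{6}$$

If $\alpha_m$ is finite, then $\|P_{2\alpha_m}Z\|>R_m$. Therefore, by (5) and (6),

$$\mathbb E\,\alpha_m^{-p}I(\Omega_v)\le2^p\sum_\alpha\alpha^{-p}\,\mathrm P(\|P_\alpha Z\|>R_m,\ \Omega_v)\le C(2^mv)^{-2k-2}\,\Xi.$$

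Apply Minkowski's inequality to (4), using $R_{m+1}\le2^{m+1}\sqrt\tau\,v$. The series in $m$ converges because $p\le2k$. $\square$

The last lemma is a quantitative form of Plato's argument [15] that order-optimal methods are regularization methods.

LEMMA 3. *Let $\mathcal R$ be a discrepancy method of order $\mu$, and let $\|T\bar f-y\|\le\kappa\eta$ with $\kappa<1$. Then, for every $f^\circ=T^\mu z$,*

$$\|\mathcal R(y,\eta)-f^\circ\|\le C\Big(\|\bar f-f^\circ\|+\|z\|^{\frac1{\mu+1}}\eta^{\frac\mu{\mu+1}}\Big),$$

*where $C$ depends only on $\kappa$ and $C_{(1+\kappa)/2}$. In particular, $\|\mathcal R(y,\eta)\|\le C\|\bar f\|$.*

*Proof.* Put $d:=\|\bar f-f^\circ\|$. The cases $d=0$ and $(y,\eta)=(0,0)$ are immediate. Otherwise, let $\epsilon:=(1-\kappa)/2$, $\beta:=\epsilon\eta/d$ and

$$h:=f^\circ+(Id-P_\beta)(\bar f-f^\circ).$$

Then $\|h-f^\circ\|\le d$ and $\|Th-y\|\le(\kappa+\epsilon)\eta$. Moreover, $h=T^\mu z'$ with $\|z'\|\le\|z\|+d\beta^{-\mu}$. Apply (2) to $h$, and note that $(d\beta^{-\mu})^{1/(\mu+1)}\eta^{\mu/(\mu+1)}\le d/\epsilon$. The last assertion is the case $z=0$. $\square$

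### 6.1. Proof of Theorem 1

We first construct a family of operators. Let $\mu_X$ be Lebesgue measure on $[0,1]$ and let $r$ be a prime. Identify $x$ with its sequence of $r$-adic digits, regarded as elements of the field $\mathbb F_r$. Let $\xi_1,\xi_2,\dots$ list the non-zero, finitely supported sequences over $\mathbb F_r$, one from each class of scalar multiples. Define

$$\psi_{i,d}(x):=rI(\xi_i\cdot x=d)-1,\qquad d\in\mathbb F_r.$$

Let $Q_0$ be the projection on the constants, and let $Q_i$ be the projection on the mean-zero functions of $\xi_i\cdot x$. The characters of the group $\mathbb F_r^{\mathbb N}$ form an orthonormal basis, so $Q_0,Q_1,\dots$ are mutually orthogonal and sum to $Id$. For $i\ge1$, the projection $Q_i$ has rank $r-1$, and

$$\|\psi_{i,d}\|^2=r-1,\qquad\sum_d\psi_{i,d}=0,\qquad\frac1r\sum_d\psi_{i,d}\otimes\psi_{i,d}=Q_i.$$

Take $a_i,\pi_i>0$ with $\sum_i(1+a_i^2)\pi_i<\infty$, and $\epsilon_i\in(0,1]$. On $\mathcal Y=\mathbb N\times\mathbb F_r$, set

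$$K(x,(i,d)):=a_i\big(1+\epsilon_i\psi_{i,d}(x)\big)\ge0,\qquad\mu_Y\{(i,d)\}:=\frac{\pi_i}{ra_i}.\tag{7}$$

Then

$$A=\Big(\sum_ia_i\pi_i\Big)Q_0+\sum_{i\ge1}\lambda_iQ_i,\qquad\lambda_i:=a_i\pi_i\epsilon_i^2,$$

so $\mathcal K$ is injective and Hilbert–Schmidt. For $f\equiv1$, we have $g(i,d)=a_i$, and the count at $(i,d)$ has mean $n\pi_i/r$. Since $w(i,d)=a_i^2(1+\epsilon_i^2(r-1))$, Assumption 1 holds.

Any estimator with $\|A\hat f_n-\hat q_n\|\le\eta$ satisfies

$$\|\hat f_n-f\|\ge\|Q_i\hat f_n\|\ge\big(\|Q_i\hat q_n\|-\eta\big)/\lambda_i,\qquad i\ge1.\tag{8}$$

Let $E_{i,k}$ be the event that the sample consists of exactly $k$ points, all at $(i,0)$. These events are disjoint, and $\mathrm P(E_{i,k})=c\pi_i^k$, where $c>0$ depends on $n$ but not on $i$. In the rest of this proof, $\epsilon_i=1$. On $E_{i,k}$, we then have

$$\|Q_i\hat q_n\|=ka_i\sqrt{r-1}/n,\qquad\hat\delta_n=a_i\sqrt{kr}/n.$$

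If $\tau<k(1-1/r)$, it follows from (1) and (8) that

$$\|\hat f_n-f\|\ge c/\pi_i\quad\text{on }E_{i,k}.\tag{9}$$

For the first statement, take $k=\lceil p\rceil$, a sufficiently large $r$, $a_i=1$ and $\sum_i\pi_i=1$. By (9),

$$\mathbb E\|\hat f_n-f\|^p\ge c\sum_i\pi_i^{k-p}.$$

As $k-p<1$, this diverges for $\pi_i\propto1/(i\log^2(i+1))$. If $p=k$, it diverges for every sequence $(\pi_i)$. The singular values are 1 and the numbers $\sqrt{\pi_i}$, each repeated $r-1$ times, so both stated types of decay can be realized.

For the second statement, take $a_i=i$ and $\pi_i=i^{-4}$. With $\eta=\sqrt\tau\,\delta_n$, inequality (8) gives $\|\hat f_n-f\|\ge1/(2n\pi_i)$ on $E_{i,1}$ for all large $i$. The first moment is therefore infinite. Further, $\hat\delta_n>\delta_n$ on $E_{i,2}$ for large $i$. If $\tau<2(1-1/r)$, then (9) remains valid there with $\max\{\hat\delta_n,\delta_n\}$, and the risk is infinite.

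For the third statement, choose increasing integers $n_i$ with $e_{n_i}\le2^{-i^2}$. Take $r=2$, $a_i=\sqrt{n_i}$ and $\pi_i=2^{-i}/n_i$, so that $\gamma^2=2$. Given $\tau$, fix an integer $j$ with $j-\sqrt{\tau(2j+4)}\ge1$.

For $n=n_i$, consider the event that there are $j$ points at $(i,0)$, none at $(i,1)$, and that the remaining points contribute at most 4 to $n\hat\delta_n^2$. By independence and Markov's inequality, its probability is at least $c_j2^{-ij}$. On this event, $\|Q_i\hat q_n\|=j/\sqrt n$ and $n\hat\delta_n^2\le2j+4$. Since $\lambda_i=2^{-i}/\sqrt n$, inequality (8) gives $\|\hat f_n-f\|\ge1$. The risk divided by $e_{n_i}$ is thus at least $c_j2^{i^2-ij}$, which tends to infinity. $\square$

### 6.2. Proof of Theorem 2

Write $dG=g\,d\mu_Y$, $|G|=G(\mathcal Y)$, $V=\hat\delta_n$ and $\delta=\delta_n$. The set

$$\mathcal C:=\{h:\|Ah-\hat q_n\|^2\le\tau V^2\}$$

is closed and convex. It is non-empty, because $A$ has dense range and $V=0$ implies $\hat q_n=0$. Let $f_n$ be its point nearest to $f$, and let $L:=\min_{h\in\mathcal C}\|h\|$. Then $\|f_n-f\|\le L+\|f\|$, and $L=0$ when $V=0$.

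Fix $\tau'\in(k,\tau)$ and put $\kappa:=(\sqrt\tau-\sqrt{\tau'})/2$. Let $v$ range over $\{2^j\delta:j\in\mathbb Z\}$, and define

$$\Omega_v:=\{v/2<V\le v\},\qquad\mathcal Y_v:=\{y:\|\phi(y)\|\le nv\}.$$

On $\Omega_v$, all observed points lie in $\mathcal Y_v$. Let $Z_v$ be the compensated sum of the vectors $\phi(Y_j)/n$ with $Y_j\in\mathcal Y_v$, and let $\Gamma_v$ be its covariance.

The link between the noise and the operator comes from the inequality $g(y)=\langle\phi(y),f\rangle\le nv\|f\|$ on $\mathcal Y_v$. It gives

$$\Gamma_v=\frac1n\int_{\mathcal Y_v}\phi\otimes\phi\,dG\preceq v\|f\|A.\tag{10}$$

Let $h_v$ be the vector of least norm with $\|Ah_v-Z_v\|^2\le\tau'V^2$. Lemma 2, with $\theta=1$ and $B=v\|f\|$, yields

$$\mathbb E\|h_v\|^kI(\Omega_v)\le C\Big[\|f\|^k\,\frac{\operatorname{Tr}(P_a\Gamma_v)}{v^2}+\frac{\delta^{2k+2}}{a^kv^{k+2}}\Big].\tag{11}$$

*Step 1: a polynomial bound.* On $\Omega_v$, we have $\hat q_n=Z_v+m_v$, where $m_v:=\int_{\mathcal Y_v}\phi\,dG$. Clearly, $\|m_v\|\le nv|G|$. By the Cauchy–Schwarz inequality and (10),

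$$\|P_\alpha m_v\|^2\le n|G|\,v\|f\|\alpha.$$

For $\alpha=\kappa^2v/(n|G|\|f\|)$, this gives $\|P_\alpha m_v\|\le\kappa v\le(\sqrt\tau-\sqrt{\tau'})V$. Hence $h_v+A^{-1}(Id-P_\alpha)m_v$ belongs to $\mathcal C$, and

$$L\le\|h_v\|+\kappa^{-2}(n|G|)^2\|f\|\quad\text{on }\Omega_v.$$

Summing a geometric series under the integral gives $\sum_vv^{-2}\operatorname{Tr}\Gamma_v\le\frac43n|G|$. So (11), with $a=\infty$, implies

$$\mathbb EL^k\le C\|f\|^k(1+n|G|)^{2k}.\tag{12}$$

This proves finiteness for every $n$. The argument used only (10) and the bound on the total mass. Therefore (12) also holds when the process has intensity measure $nG'$, for any $G'\le G$.

*Step 2: underestimated noise level.* By dominated convergence, there is $t>0$ with $\int(1-e^{-tw})\,dG\ge t\gamma^2/2$. On $\{V\le\delta/2\}$, we have $\sum_jw(Y_j)\le n\gamma^2/4$. Let $\mathbb E'$ refer to the intensity measure $ne^{-tw}dG$. The change of measure formula for Poisson processes [11] gives

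$$\begin{aligned}\mathbb E(1+L^k)I(V\le\delta/2)&\le e^{tn\gamma^2/4}\,\mathbb E\Big[(1+L^k)e^{-t\sum_jw(Y_j)}\Big]\\&=e^{tn\gamma^2/4-n\int(1-e^{-tw})dG}\;\mathbb E'(1+L^k)\le Ce^{-cn},\end{aligned}\tag{13}$$

where the last step uses (12) for $\mathbb E'$.

*Step 3: the remaining samples.* The event $\{V>\delta/2\}$ is the union of the $\Omega_v$ with $v\ge\delta$. On such an $\Omega_v$, we have $\hat q_n-Af=Z_v-\int_{\mathcal Y\setminus\mathcal Y_v}\phi\,dG$. Since $nv^2\ge\gamma^2$,

$$\Big\|\int_{\mathcal Y\setminus\mathcal Y_v}\phi\,dG\Big\|\le\frac1{nv}\int_{w>n\gamma^2}w\,dG\le\frac v{\gamma^2}\int_{w>n\gamma^2}w\,dG.$$

By Assumption 1, this is at most $\kappa v$ for all $n\ge n_0$, where $n_0$ does not depend on $v$. Then $f+h_v\in\mathcal C$, so $\|f_n-f\|\le\|h_v\|$. Summing (11) over $v\ge\delta$ and adding (13), we obtain

$$\mathbb E\|f_n-f\|^k\le C\Big[\frac{\|f\|^k}{\gamma^2}\int\|P_a\phi\|^2dG+\Big(\frac{\delta}a\Big)^k+e^{-cn}\Big].$$

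Let $n\to\infty$ and then $a\to0$. The integral tends to zero by dominated convergence, which proves the convergence.

If $g\le M$, then also $\Gamma_v\preceq(M/n)A$. Lemma 2, with $B=M/n$ and $a=\infty$, bounds the sum over $v\ge\delta$ by

$$C\delta^{-k-2}(M/n)^k\delta^2=C\big(M/(\gamma\sqrt n)\big)^k.$$

Together with (13), this proves the last assertion. $\square$

On $\mathcal F_{\nu,\rho}(g_0)$, the quantities $\|f\|$, $|G|$, $\gamma$ and $1/\gamma$ are bounded. Since $g\le2g_0$, the numbers $t$ and $n_0$ can be chosen uniformly as well. The proof therefore also gives

$$\sup_n\ \sup_{f\in\mathcal F_{\nu,\rho}(g_0)}\mathbb E\|f_n\|^k<\infty.\tag{14}$$

### 6.3. Proofs of Theorem 3 and Corollary 1

Let $k=\lceil p\rceil$, and take $f_n$ from Theorem 2 with a constant $\tau'\in(k,\tau)$. Apply Lemma 3 with $\bar f=f_n$, once with an arbitrary $f^\circ=A^{\nu/2}z$ and once with $f^\circ=0$. This gives

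$$\|\hat f_n-f\|\le C\Big(\|f_n-f\|+\|f-f^\circ\|+\min\big\{\|f\|,\ \|z\|^{\frac2{\nu+2}}\hat\delta_n^{\frac\nu{\nu+2}}\big\}\Big).$$

The first term has a finite $p$-th moment that tends to zero. The last one is bounded, and it tends to zero in probability because $\mathbb E\hat\delta_n^2=\gamma^2/n$. The middle term can be made arbitrarily small, since $A^{\nu/2}$ has dense range. This proves the first statement.

For the second statement, take $k=2$ and $f^\circ=f$. Then $\mathbb E\|f_n-f\|^2=\mathcal O(1/n)$, and Jensen's inequality gives $\mathbb E\hat\delta_n^{2\nu/(\nu+2)}\le(\gamma^2/n)^{\nu/(\nu+2)}$.

For the third statement, let $(\hat q_n',\hat\delta_n')$ come from an independent copy of the process. Given the superposition of the two processes, $\hat q_n-\hat q_n'$ is a sum of fixed vectors with independent random signs. Hoeffding's inequality in Hilbert spaces [14, Th. 3.5] gives

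$$\mathrm P\big(\|\hat q_n-\hat q_n'\|>x(\hat\delta_n^2+\hat\delta_n'^2)^{1/2}\big)\le2e^{-x^2/2}.$$

By Markov's inequality, both $\|\hat q_n'-q\|$ and $\hat\delta_n'$ are at most $2\delta_n$ with probability at least $1/2$. By independence,

$$\mathrm P\big(\|\hat q_n-q\|>2\delta_n+x(\hat\delta_n^2+4\delta_n^2)^{1/2}\big)\le4e^{-x^2/2}.$$

On $\{\hat\delta_n>\delta_n/2\}$, the threshold is at most $(4+\sqrt{17}\,x)\hat\delta_n$. Take $x=2\sqrt{\log n}$, $n\ge3$ and $c_0\ge625$. In view of (13), the event $E:=\{\|\hat q_n-q\|\le\sqrt\tau\,\hat\delta_n/2\}$ satisfies $\mathrm P(E^c)\le Cn^{-2}$, uniformly over the class.

On $E$, apply (2) with $h=f$ and $\kappa=1/2$. By Jensen's inequality, this event contributes $\mathcal O((\tau/n)^{\nu/(\nu+2)})$ to the risk. On $E^c$, use $f_n$ from Theorem 2 with $k=4$ and the constant 5. Lemma 3, with $\kappa=1/2$, gives $\|\hat f_n\|\le C\|f_n\|$. By (14) and the Cauchy–Schwarz inequality, $E^c$ contributes $\mathcal O(1/n)$. $\square$

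For Corollary 1, put $S_\alpha:=\alpha(A+\alpha)^{-1}$, so that the residual norm is $\|S_\alpha\hat q_n\|$. Take $f_n$ and $\tau'$ as at the beginning of this subsection. If $\hat f_n\ne0$, then

$$\alpha_n\|\hat f_n\|=\sqrt\tau\,\hat\delta_n=\|S_{\alpha_n}\hat q_n\|\le\alpha_n\|f_n\|+\sqrt{\tau'}\,\hat\delta_n.$$

Hence $\alpha_n\ge c\hat\delta_n/\|f_n\|$ and $\|\hat f_n\|\le C\|f_n\|$. It follows that $1/\alpha_n=\mathcal O_P(\sqrt n)$ and that $\|\hat f_n\|^p$ is uniformly integrable. It remains to prove convergence in probability.

For fixed $a>0$, we have $\|S_a\hat q_n\|\to\|S_aq\|>0$ in probability. So $\alpha_n\le a$ with probability tending to one, and then

$$\|\hat f_n-f\|\le\|S_af\|+\|S_a(\hat q_n-q)\|/\alpha_n.$$

Both $\|S_af\|$ and $n\mathbb E\|S_a(\hat q_n-q)\|^2=\int\|S_a\phi\|^2dG$ tend to zero as $a\to0$. This completes the proof. $\square$

### 6.4. Proof of Theorem 4

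Use (7) with $r=2$, $\epsilon_i=1$ and $\pi_i=\lambda_i/a_i$, where $\lambda_i\propto i^{-2b}$ and $\sum_i\lambda_i=1$. Put $a_i=1/(l^2\lambda_i)$ if $i=2^l$ with $l\ge1$, and $a_i=1$ otherwise. Then $\sum_i(1+a_i^2)\pi_i<\infty$, $A1=1$ and $\sigma_i\asymp i^{-b}$.

For $i=2^l$, compare $f^{(0)}=1$ with $f^{(1)}=1+t\psi_{i,0}$, where $t=\lambda_i^{\nu/2}/2$. Their images differ only at $(i,0)$ and $(i,1)$, by the factors $1\pm t$. Both functions are therefore positive and belong to $\mathcal F_{\nu,2}(g_0)$. The Kullback–Leibler divergence between the two Poisson laws is at most

$$n\pi_it^2\le nl^2\lambda_i^{\nu+2}.$$

Choose the smallest $l$ for which the right-hand side is at most 1. Then $l=\mathcal O(\log n)$ and, by minimality, $\lambda_i^{\nu+2}\ge c/(n\log^2n)$ for large $n$. Since $\|f^{(1)}-f^{(0)}\|=t$, the two-point bound [19, Th. 2.2] shows that every estimator has risk at least $ct^2$ at one of the two functions. $\square$

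### 6.5. Proofs of Theorem 5 and Corollary 2

Let $\theta:=2s/(1+s)$ and $p:=k\theta\ge2$. For the vectors $X_j=\phi_s(Y_j)/n$, we have $Z=\hat q_{n,s}-Tf$. Orthonormality of the $u_i$ gives

$$\Gamma\preceq\frac MnA^s=\frac MnT^\theta,\qquad\operatorname{Tr}\Gamma\le\frac{M\Sigma_s}n.$$

Apply Lemma 2 with $V=\hat\delta_{n,s}\ge n^{-1/2}$, $a=\infty$ and a constant $\tau'\in(k,\tau)$. Summing over $v=2^jn^{-1/2}$, $j\ge0$, we get $\mathbb E\Delta^p\le Cn^{-p/2}M^{k+1}\Sigma_s$. Hence there is a random $\bar f$ with

$$\|T\bar f-\hat q_{n,s}\|^2\le\tau'\hat\delta_{n,s}^2,\qquad\mathbb E\|\bar f-f\|^2\le C(1+M^{k+1}\Sigma_s)/n.$$

Now use Lemma 3 with $f^\circ=f$ and $\mu=\nu/(1+s)$. The risk bound follows from Jensen's inequality and $\mathbb E\hat\delta_{n,s}^2\le(1+M\Sigma_s)/n$.

For the converse, use (7) with $r=2$, $a_i=1$ and probabilities $\pi_i\propto1/(i\log^4(i+1))$. Choose $\epsilon_i$ so that

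$$\lambda_i=\min\big\{\pi_i,\ (\pi_i\log^2(i+1))^{1/s}\big\}.$$

Then $\Sigma_s<\infty$ and $\phi_s(i,d)=1+\ell_i\psi_{i,d}$, where $\ell_i^2=\lambda_i^s/\pi_i$. As $s<1$, we have $\ell_i=\log(i+1)$ for large $i$.

Let $k=1+\lceil1/s\rceil>\tau$. On $E_{i,k}$,

$$\|Q_i\hat q_{n,s}\|=k\ell_i/n,\qquad\hat\delta_{n,s}^2=(n+k+k\ell_i^2)/n^2.$$

For fixed $n$ and large $i$, the argument of (8), with $T$ in place of $A$, gives $\|\hat f_{n,s}-f\|\ge c\lambda_i^{-(1+s)/2}$ on this event. The risk is therefore at least a constant times a tail of the series $\sum_i\pi_i^k\lambda_i^{-(1+s)}$. Its terms equal $i^{1+1/s-k}$ up to powers of $\log i$. The series diverges because $k<2+1/s$. $\square$

For Corollary 2, take $k=1+\lceil2b\rceil\ge1+1/s$. The constants in (2) for truncated SVD do not depend on $s$, and

$$\Sigma_s\le C\sum_ii^{-1-2b/\log n}\le C\log n.$$

Finally, $\nu/(\nu+1+s)$ differs from $2b\nu/(2b\nu+2b+1)$ by at most $1/\log n$. This changes the bound of Theorem 5 only by a constant factor. $\square$

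## References

[1] BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* **138** 33–73.

[2] BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics* **12** 3204–3231.

[3] BLANCHARD, G. and MATHÉ, P. (2012). Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems* **28** 115011.

[4] CELISSE, A. and WAHL, M. (2020). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. arXiv:2004.08436.

[5] ENGL, H. W., HANKE, M. and NEUBAUER, A. (1996). *Regularization of Inverse Problems*. Kluwer, Dordrecht.

[6] HANKE, M. (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, Harlow.

[7] HARRACH, B., JAHN, T. and POTTHAST, R. (2020). Beyond the Bakushinskii veto: Regularising linear inverse problems without knowing the noise distribution. *Numerische Mathematik* **145** 581–603.

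[8] HOFFMANN-JØRGENSEN, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* **52** 159–186.

[9] JAHN, T. (2021). A modified discrepancy principle to attain optimal convergence rates under unknown noise. arXiv:2103.03545.

[10] JAHN, T. (2022). Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise. *Numerical Functional Analysis and Optimization* **43** 145–167.

[11] LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[12] MIKA, G. and SZKUTNIK, Z. (2021). Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electronic Journal of Statistics* **15**.

[13] NEMIROVSKII, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Computational Mathematics and Mathematical Physics* **26**(2) 7–16.

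[14] PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* **22** 1679–1706.

[15] PLATO, R. (1990). Optimal algorithms for linear ill-posed problems yield regularization methods. *Numerical Functional Analysis and Optimization* **11** 111–118.

[16] REYNAUD-BOURET, P. and RIVOIRARD, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electronic Journal of Statistics* **4** 172–238.

[17] STANKEWITZ, B. (2020). Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics* **14** 3396–3428.

[18] SZKUTNIK, Z. Weighted discrepancy principle and optimal adaptivity in Poisson inverse problems. (Bibliographic details not verified.)

[19] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
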